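# Semiparametric Contextual Bandits When Only the Pulled Arm Is Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Thompson sampling never needs the contexts of the arms it does not pull. Its extensions to the semiparametric reward model do need them, because they remove an adversarial baseline by centering the contexts with the action probabilities. We ask whether this information is necessary. We propose an algorithm that submits one weight vector per round, observes only the highest-scoring arm and its reward, and uses its own sampling noise as an instrumental variable. Its regret is $\tilde O(d^{3/2}\sqrt T)$ for arbitrary adaptive contexts and baselines, which is the order obtained by Kim and Paik (2019) with all contexts in view. No algorithm with this feedback can do better, up to logarithms, once there are $3\log T$ arms. With polynomially many arms, the baseline therefore costs a factor $\sqrt d$ over the linear model. For two arms the optimal order is $d\sqrt T$, attained with a heavy-tailed sampling distribution.

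**Keywords:** Contextual bandit · Thompson sampling · Semiparametric model · Instrumental variable

## 1 Introduction

In a contextual multi-armed bandit (MAB) problem, a learner repeatedly selects one of several arms, each described by a context vector, and receives the reward of that arm alone. The semiparametric reward model adds an arbitrary baseline to a linear function of the context. The baseline is shared by all arms, but it may change in every round.

Consider a news site whose articles are selected by a separate ranking service. The learner sends a weight vector. The service scores its current candidates, displays the winner, and reports the winner's features and the user's response. The losing candidates are never disclosed. Linear Thompson sampling (TS) runs unchanged in this system. However, the user's general willingness to click may be correlated with the candidates on offer, and least squares is then biased.

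Kim and Paik (2019) remove this bias from TS by subtracting from the chosen context its conditional mean. To do so, they insert a loop over the arms that computes the probability of pulling each one. The loop needs exactly the information that the ranking service withholds. A learner without it cannot even tell whether its randomization could have affected the choice in a given round.

We ask whether the semiparametric model can be learned from the pulled arm alone, and at what cost. To our knowledge, no regret bound polynomial in the dimension was known for this problem. Our contributions are the following.

- We give an algorithm that uses no action probabilities and no unpulled contexts. Each round takes one argmax call and $O(d^2)$ further operations.
- We prove regret $\tilde O(d^{3/2}\sqrt T)$ for any number $N$ of arms, and $\tilde O(d\sqrt T)$ for $N=2$. No assumption is made on the diversity of the contexts or the strength of the instrument.
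- We prove lower bounds for all algorithms that match these rates up to logarithms, for $N\ge3\log T$ and $N=2$ respectively.

## 2 Preliminaries

At time $t=1,\dots,T$, arm $i\in\{1,\dots,N\}$ has context $b_i(t)\in\mathbb R^d$ and reward $r_i(t)$. The pulled arm is $a(t)$, and we abbreviate $b_t=b_{a(t)}(t)$ and $r_t=r_{a(t)}(t)$. For an unknown $\mu\in\mathbb R^d$, define
$$\mathrm{regret}(t)=\max_i b_i(t)^\top\mu-b_t^\top\mu,\qquad R(T)=\sum_{t=1}^T\mathrm{regret}(t).$$
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(dT)$.

In the linear model, $r_i(t)$ has mean $b_i(t)^\top\mu$. Linear TS draws a Gaussian vector $\tilde\mu(t)$ around the ridge estimate and pulls the maximizer of $b_i(t)^\top\tilde\mu(t)$. Agrawal and Goyal (2013, revised version) bound its regret by
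$$\tilde O\Big(d\sqrt{T\min\{d,\log N\}}\Big).\tag{1}$$
Abeille and Lazaric (2017) analyze it through the convexity of $\theta\mapsto\max_ib_i(t)^\top\theta$, which we also exploit. Hamidi and Bayati (2020) show that linear TS can fail if its variance is not inflated. Their result concerns that algorithm, whereas our lower bounds cover every algorithm with the same feedback.

## 3 Semiparametric contextual MAB with hidden arms

### 3.1 Reward model and feedback

Round $t$ has three steps.

1. The environment privately chooses the contexts and a baseline $\nu(t)$. It may use $\mu$ and all earlier rounds, including the vectors submitted in them.
2. The learner submits $\tilde\mu(t)\in\mathbb R^d$. The pulled arm $a(t)$ is the smallest index maximizing $b_i(t)^\top\tilde\mu(t)$.
3. The learner observes $a(t)$, $b_t$ and
$$r_t=\nu(t)+b_t^\top\mu+\eta_t.\tag{2}$$

Let $\mathcal F_{t-1}$ contain everything up to and including step 1 of round $t$, and write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_{t-1})$. Given $\mathcal F_{t-1}$ and the learner's draws in round $t$, the error $\eta_t$ has mean zero and is $R$-sub-Gaussian. As in Kim and Paik (2019), we assume
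$$\|b_i(t)\|\le1,\qquad\|\mu\|\le1,\qquad|\nu(t)|\le1.\tag{3}$$

### 3.2 Related work

Greenewald et al. (2017) randomize between an observed candidate and a known base action, and compete with policies whose action probabilities are clipped. Krishnamurthy et al. (2018) regress the reward on $b_t-\bar b(t)$, where $\bar b(t)=\mathbb E_tb_t$, and obtain regret $\tilde O(d\sqrt T)$. Kim and Paik (2019) combine this centering with TS and obtain $\tilde O(d^{3/2}\sqrt T)$. For fixed arms, Kim, Kim and Oh (2025) reach $\tilde O(\sqrt{dT\log N})$, and Kim (2026) treats best arm identification. All these methods use contexts of unpulled arms. So does a Monte Carlo approximation of $\bar b(t)$.

The idea that a deployed linear scoring rule is an instrument comes from Harris et al. (2022). Their agents respond linearly to the rule, and their estimation bound depends on the smallest singular value of the matrix linking instruments to features. Kallus (2018) and Della Vecchia and Basu (2023) study other bandit problems with instruments. In our problem the response is a hidden, discontinuous map that changes adversarially, and the instrument may be arbitrarily weak.

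Our update is also related to the bandit convex optimization method of Lattimore and György (2023), which shrinks a Gaussian sampling distribution using small multiples of noisy Hessian estimates. Here the reward is not concave in the submitted vector, and the Hessian estimate comes from the pulled context.

## 4 Proposed method

Let $W_t$ be a rescaling of the noise added to the current estimate when $\tilde\mu(t)$ is drawn. It has mean zero and is drawn after the baseline is fixed. Hence
$$\mathbb E_t\big[W_t(r_t-b_t^\top\mu)\big]=0.$$
We solve a regularized empirical version of this equation:
$$\hat\mu(t)=B_t^{-1}y_t,\qquad B_t=I_d+\gamma\sum_{\tau<t}W_\tau b_\tau^\top,\qquad y_t=\gamma\sum_{\tau<t}W_\tau r_\tau.\tag{4}$$
The matrix $B_t$ is not symmetric. Its symmetric part $A_t$ serves as the precision matrix for sampling.

### 4.1 Proposed algorithm

> **Algorithm 1** (Instrumented TS)
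>
> Input: $T$, $\delta\in(0,1)$ and $K\ge1$. Set $B=I_d$, $y=0_d$ and
> $$L=\log(4/\delta),\quad k=1+2\log K,\quad v=\frac5K,\quad\gamma=\frac1{112(1+R)\sqrt{dkTL}}.$$
> For $t=1,\dots,T$:
>
> 1. Set $A=(B+B^\top)/2$. If $A$ is not positive definite, reset $A=B=I_d$ and $y=0_d$.
> 2. Draw $Z\sim\mathcal N(0,I_d)$ and $U\sim\mathrm{Unif}(0,1)$ independently. Set $\kappa=\min\{K,U^{-1/2}\}$ and $W_t=\kappa A^{1/2}Z$.
> 3. Set $\hat\mu(t)=B^{-1}y$. Submit $\tilde\mu(t)=\hat\mu(t)+vA^{-1}W_t$ and observe $b_t,r_t$.
> 4. Update $B\leftarrow B+\gamma W_tb_t^\top$ and $y\leftarrow y+\gamma W_tr_t$.

For $K=1$ the sampling distribution is Gaussian. In general, $\mathbb E\kappa^2=k$ and $\mathbb P(\kappa\ge x)=x^{-2}$ for $1\le x\le K$. A Cholesky factor can replace $A^{1/2}$ without changing the law of $W_t$. Since $B$ changes by rank one and $A$ by rank at most two, a round takes $O(d^2)$ operations.

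**Theorem 4.1.** *In the model of Section 3.1, each of the following holds for Algorithm 1 with probability at least $1-\delta$.*

*(a) For any $N$, with $K=1$,*
$$R(T)\le C(1+R)\,d^{3/2}\sqrt{T\log(4/\delta)}\;\log\big(2+\sqrt T/d\big).$$

*(b) For $N=2$, with $K=\sqrt d$,*
$$R(T)\le C(1+R)\,d\sqrt{T(1+\log d)\log(4/\delta)}\;\log\big(2+\sqrt T/d\big).$$

For fixed $d$ and $\delta$, bound (a) grows as $\sqrt T\log T$, against $\sqrt T\log^{3/2}T$ in Theorem 4.1 of Kim and Paik (2019). The proof rests on the following properties of the estimator. Put
$$e_t=\hat\mu(t)-\mu,\qquad H_t=\mathbb E_t[W_tb_t^\top].$$
The matrix $H_t$ measures the strength of the instrument in round $t$. The learner does not know it.

**Theorem 4.2.** *Let $T\ge K^2L$. With probability at least $1-\delta/2$, no reset occurs and*
$$\max_{t\le T}\|e_t\|_{A_t}\le3.7,\tag{5}$$
$$\gamma\sum_{t=1}^T\operatorname{tr}(A_t^{-1}H_t)\le8d\log\big(1+\sqrt T/d\big),\tag{6}$$
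$$\gamma\sum_{t=1}^Te_t^\top H_te_t\le14.\tag{7}$$

### 4.2 A sketch of the proofs

The pulled context is the gradient of a convex function of $\tilde\mu(t)$. This makes $H_t$ symmetric and positive semi-definite, whatever the hidden contexts are. The matrices $V_t=I_d+\gamma\sum_{\tau<t}H_\tau$ therefore increase, so the effect of the instrument in one round cannot cancel its effect in another.

Normalized by $V_t^{-1/2}$, the accumulated noise in both $B_t$ and $y_t$ has Frobenius norm of order $\gamma\sqrt{dkT}$. Our choice of $\gamma$ keeps it below $1/2$. Then $A_t$ is comparable to $V_t$, and Theorem 4.2 follows.

Finally, a round in which the instrument is weak has small regret. For $K=1$, (5) and Jensen's inequality give
$$\mathbb E_t\,\mathrm{regret}(t)\le10\operatorname{tr}(A_t^{-1}H_t),$$
and (6) bounds the sum. With two arms, the perturbation can usually be $\sqrt d$ times smaller. The occasional large values of $\kappa$ let us charge the resulting mistakes to (7). Complete proofs are in Appendices A–C.

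## 5 Lower bounds

**Theorem 5.1.** *Let $d\ge C$ and $T\ge Cd^3$, and let the errors be independent $\mathcal N(0,1)$. The following hold for every algorithm in the model of Section 3.1.*

*(a) If $n$ is an integer with $1\le n\le\log T$ and $N\ge2n+1$, some $\mu$ and some environment satisfying (3) force*
$$\mathbb E R(T)\ge c\,\frac{d^{3/2}\,T^{1/2-1/n}}{\sqrt{\log T\,\log(2n)}}.$$

*(b) If $N=2$, some $\mu$ and some environment satisfying (3) force $\mathbb ER(T)\ge c\,d\sqrt T$. In this environment the contexts and baselines are i.i.d. over time.*

Take $n=\lfloor\log T\rfloor$ here and $\delta=1/T$ in Theorem 4.1.

**Corollary 5.2.** *For $R=1$, $d\ge C$ and $T\ge Cd^3$, the minimax expected regret is $\tilde\Theta(d^{3/2}\sqrt T)$ when $N\ge3\log T$, and $\tilde\Theta(d\sqrt T)$ when $N=2$.*

Table 1 shows that the extra $\sqrt d$ requires both the baseline and the hidden arms. The martingale proofs behind its first two rows are unaffected when the environment sees the learner's past draws.

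**Table 1.** Regret for $3\log T\le N\le\mathrm{poly}(d,T)$.

| Reward model | Contexts observed | Regret | Source |
|---|---|---|---|
| Linear | Pulled arm | $\tilde O(d\sqrt T)$ | Bound (1) |
| Semiparametric | All arms | $\tilde O(d\sqrt T)$ | Krishnamurthy et al. (2018) |
| Semiparametric | Pulled arm | $\tilde\Theta(d^{3/2}\sqrt T)$ | Corollary 5.2 |

The proof, in Appendix D, uses contexts proportional to $g_0\pm g_j$, for independent Gaussian vectors $g_j$. The baseline turns the mean reward of $g_0+g_j$ into $(g_j-g_0)^\top\mu$. Since $g_j+g_0$ and $g_j-g_0$ are independent, the observed context is useless outside the direction of the submitted vector.

For part (a) we add a good arm that is orthogonal to the posterior mean of $\mu$ and that the other arms almost always outscore. Concealing a good point from linear queries is a familiar device in oracle lower bounds for convex bodies (Brieden et al., 2001). The use of a Gaussian prior follows Rusmevichientong and Tsitsiklis (2010).

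## 6 Concluding remarks

An adversarial baseline can be removed without action probabilities or unpulled contexts. With this feedback, the order $d^{3/2}\sqrt T$ is attainable and, up to logarithms, unavoidable.

We have not determined the logarithmic factors or the exact rate for $3\le N<3\log T$. Theorem 5.1(a) uses an environment that reacts to past submitted vectors and rewards, and a smaller rate may hold against oblivious environments. The constants in Algorithm 1 are not optimized, and we report no experiments.

# Appendix

## A Preliminaries

**Lemma A.1** (Pinelis, 1994). *Let $x$ be a fixed vector and $G$ a mean-zero random vector in a Euclidean space, with $\mathbb E\exp\|G\|<\infty$. Then*
$$\mathbb E\cosh\|x+G\|\le\cosh\|x\|\,\Big(1+\sum_{p\ge2}\frac{\mathbb E\|G\|^p}{p!}\Big).$$

*Proof.* Let $f(s)=\cosh\|x+sG\|$. Since $\sinh z\le z\cosh z$ for $z\ge0$,
$$f''(s)\le\|G\|^2f(s)\le\|G\|^2\exp(s\|G\|)\cosh\|x\|.$$
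Take expectations in $f(1)=f(0)+f'(0)+\int_0^1(1-s)f''(s)\,ds$. The term $f'(0)$ is linear in $G$ and has mean zero. ∎

The next lemma uses the Hessian formula for Gaussian smoothing, as in Abernethy et al. (2014).

**Lemma A.2.** *The matrix $H_t$ is symmetric and positive semi-definite.*

*Proof.* Condition on $\mathcal F_{t-1}$ and $\kappa$. Let $h(\theta)=\max_ib_i(t)^\top\theta$ and $\xi=vA_t^{-1}W_t\sim\mathcal N(0,v^2\kappa^2A_t^{-1})$. The function $\Psi(m)=\mathbb Eh(m+\xi)$ is smooth and convex, and $\nabla\Psi(m)=\mathbb E\nabla h(m+\xi)$. Almost surely, $b_t=\nabla h(\hat\mu(t)+\xi)$. Differentiating the Gaussian density gives
$$\nabla^2\Psi(\hat\mu(t))=\frac{\mathbb E[A_t\xi\, b_t^\top]}{v^2\kappa^2}=\frac{\mathbb E[W_tb_t^\top]}{v\kappa^2}.$$
The left side is symmetric and positive semi-definite. Multiply by $v\kappa^2$ and average over $\kappa$. ∎

## B Proof of Theorem 4.2

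Define the $d\times(d+1)$ matrices
$$D_t=\big[\,W_tb_t^\top-H_t,\;\;W_t(\nu(t)+\eta_t)\,\big],\qquad S_t=\gamma\sum_{\tau<t}D_\tau.$$
Then $\mathbb E_tD_t=0$. Also define
$$V_t=I_d+\gamma\sum_{\tau<t}H_\tau,\qquad\Gamma_t=V_t^{-1}-V_{t+1}^{-1},\qquad\ell_t=\operatorname{tr}(S_t^\top\Gamma_tS_t).$$
By Lemma A.2, $V_t\succeq I_d$, $\Gamma_t\succeq0$ and $\ell_t\ge0$. Note that $V_{t+1}$ and $\ell_t$ are $\mathcal F_{t-1}$-measurable. Let
$$q_t=\Big(\|V_t^{-1/2}S_t\|_F^2+\sum_{\tau<t}\ell_\tau\Big)^{1/2},$$
so that $q_1=0$. Let $t^\dagger$ be the first $t\le T+1$ with $q_t>1/2$, or $\infty$ if there is none.

**(a) Consequences of $t<t^\dagger$.** Suppose that no reset occurred before round $t$. Then (2) and (4) give
$$S_t=\big[\,B_t-V_t,\;\;y_t-B_t\mu+\mu\,\big].$$
Since $V_t\succeq I_d$, the matrix $V_t^{-1/2}(B_t-V_t)V_t^{-1/2}$ has operator norm at most $1/2$. So does its symmetric part, and hence
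$$\tfrac12V_t\preceq A_t\preceq\tfrac32V_t.\tag{8}$$
Thus round $t$ has no reset either, and $B_t$ is invertible. By induction this holds for all $t<t^\dagger$.

From $B_te_t=y_t-B_t\mu$ we obtain
$$V_te_t=-\mu+S_t\begin{pmatrix}-e_t\\1\end{pmatrix}.\tag{9}$$
Multiplying by $V_t^{-1/2}$ gives
$$\|e_t\|_{V_t}\le1+\tfrac12\sqrt{1+\|e_t\|^2}\le\tfrac32+\tfrac12\|e_t\|_{V_t}.$$
Therefore $\|e_t\|\le\|e_t\|_{V_t}\le3$, and $\|e_t\|_{A_t}\le3\sqrt{3/2}<3.7$.

**(b) The probability that $t^\dagger$ is finite.** Consider the following vectors in $\mathbb R^{d\times(d+1)}\times\mathbb R$:
$$x_t=\Big(V_{t+1}^{-1/2}S_t,\ \big(\textstyle\sum_{\tau\le t}\ell_\tau\big)^{1/2}\Big),\qquad G_t=\big(\gamma V_{t+1}^{-1/2}D_t,\ 0\big).$$
The vector $x_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E_tG_t=0$. By the definition of $\ell_t$, we have $\|x_t\|=q_t$ and $\|x_t+G_t\|=q_{t+1}$.

Write $V_{t+1}^{-1/2}D_t=J_t-\mathbb E_tJ_t$, where $J_t=V_{t+1}^{-1/2}W_t\,(b_t^\top,\ \nu(t)+\eta_t)$. For $t<t^\dagger$, (8) gives
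$$\|J_t\|_F\le\sqrt{3/2}\;\kappa\,\|Z\|\,(2+|\eta_t|).$$
For $p\ge2$, we have $\mathbb E\kappa^p\le kK^{p-2}$ and $\mathbb E\|Z\|^p\le(dp)^{p/2}$. Given $\mathcal F_{t-1}$, $\kappa$ and $Z$, the $p$-th absolute moment of $\eta_t$ is at most $(2R\sqrt p)^p$. Using $p^p\le p!\exp(p)$,
$$\mathbb E_t\|G_t\|^p\le(2\gamma)^p\,\mathbb E_t\|J_t\|_F^p\le p!\,kK^{p-2}\big(14\gamma(1+R)\sqrt d\big)^p.$$

Set $\lambda=4L$ and $\beta=14\lambda\gamma(1+R)\sqrt d=\frac12\sqrt{L/(kT)}$. Since $T\ge K^2L$, we have $\beta K\le1/2$. Hence
$$\sum_{p\ge2}\frac{\mathbb E_t\|\lambda G_t\|^p}{p!}\le2k\beta^2=\frac L{2T}.$$
By Lemma A.1, $\mathbb E_t\cosh(\lambda q_{t+1})\le(1+\frac L{2T})\cosh(\lambda q_t)$ on $\{t<t^\dagger\}$. Iterating gives $\mathbb E\cosh(\lambda q_{t^\dagger\wedge(T+1)})\le\exp(L/2)$. By Markov's inequality,
$$\mathbb P(t^\dagger<\infty)\le2\exp(L/2-2L)\le\delta/2.$$
From now on, assume $t^\dagger=\infty$. Stage (a) then proves (5).

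**(c) Proof of (6).** We use the determinant argument of Abbasi-Yadkori et al. (2011). By (8),
$$\gamma\operatorname{tr}(V_t^{-1}H_t)=\gamma\,\mathbb E_t[b_t^\top V_t^{-1}W_t]\le\gamma\sqrt{3dk/2}\le1.\tag{10}$$
Also $\det V_{t+1}/\det V_t\ge1+\gamma\operatorname{tr}(V_t^{-1}H_t)$, and $z\le2\log(1+z)$ on $[0,1]$. Together with $A_t^{-1}\preceq2V_t^{-1}$, this yields
$$\gamma\sum_{t=1}^T\operatorname{tr}(A_t^{-1}H_t)\le4\log\det V_{T+1}.$$

Next,
$$\operatorname{tr}H_t=\mathbb E_t[b_t^\top W_t]\le\sqrt{k\operatorname{tr}A_t}\le2\sqrt{k\operatorname{tr}V_t}.$$
Thus $\sqrt{\operatorname{tr}V_{t+1}}\le\sqrt{\operatorname{tr}V_t}+\gamma\sqrt k$, and
$$\log\det V_{T+1}\le d\log\frac{\operatorname{tr}V_{T+1}}d\le2d\log\big(1+\gamma T\sqrt{k/d}\big)\le2d\log\big(1+\sqrt T/d\big).$$

**(d) Proof of (7).** By (10), the eigenvalues of $\gamma V_t^{-1/2}H_tV_t^{-1/2}$ lie in $[0,1]$. On this interval $z\le2z/(1+z)$, so $\gamma V_t^{-1}H_tV_t^{-1}\preceq2\Gamma_t$. Using (9) and $1+\|e_t\|^2\le10$,
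$$\gamma\,e_t^\top H_te_t\le2\|V_te_t\|_{\Gamma_t}^2\le4\mu^\top\Gamma_t\mu+40\ell_t.$$
Finally, $\sum_t\Gamma_t\preceq I_d$ and $\sum_t\ell_t\le q_{T+1}^2\le1/4$. The sum over $t$ is therefore at most $14$. ∎

## C Proof of Theorem 4.1

**(a) One round with any number of arms.**

**Proposition C.1.** *If $K=1$ and $\|e_t\|_{A_t}\le3.7$, then $\mathbb E_t\,\mathrm{regret}(t)\le10\operatorname{tr}(A_t^{-1}H_t)$.*

*Proof.* Let $f(\theta)=\max_i(b_i(t)-\bar b(t))^\top\theta$, where $\bar b(t)=\mathbb E_tb_t$. This function is convex. It is nonnegative because $\bar b(t)$ is a convex combination of the contexts. We have $f(\mu)=\mathbb E_t\,\mathrm{regret}(t)$ and
$$\mathbb E_tf(\tilde\mu(t))=\mathbb E_t\big[(b_t-\bar b(t))^\top(\hat\mu(t)+5A_t^{-1}W_t)\big]=5\operatorname{tr}(A_t^{-1}H_t).$$

Let $u=-A_t^{1/2}e_t/5$, so that $\|u\|\le0.74<\sqrt{2/\pi}$. The weight
$$w=1+\sqrt{\pi/2}\,\|u\|\operatorname{sign}(u^\top Z)$$
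lies in $[0,2]$ and satisfies $\mathbb E_tw=1$ and $\mathbb E_t[wZ]=u$. Hence $\mathbb E_t[w\tilde\mu(t)]=\mu$. Jensen's inequality gives
$$f(\mu)\le\mathbb E_t[wf(\tilde\mu(t))]\le2\,\mathbb E_tf(\tilde\mu(t)).\qquad∎$$

**(b) One round with two arms.**

**Proposition C.2.** *If $N=2$ and $\|e_t\|_{A_t}\le3.7$, then*
$$\mathbb E_t\,\mathrm{regret}(t)\le5\Big(v\operatorname{tr}(A_t^{-1}H_t)+\frac1v\,e_t^\top H_te_t\Big).$$

*Proof.* Let $x$ be the better context minus the other one. We may assume $x\ne0$. Put
$$w=\|x\|_{A_t^{-1}},\qquad m=\frac{x^\top\hat\mu(t)}{vw},\qquad\Delta=\frac{x^\top\mu}{vw}\ge0.$$
Then $|m-\Delta|\le\|e_t\|_{A_t}/v\le K$. Up to a null event, the better arm is pulled exactly when $m+\kappa\zeta>0$, where $\zeta=x^\top A_t^{-1/2}Z/w\sim\mathcal N(0,1)$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Set $\psi=\mathbb E_t[\kappa\phi(m/\kappa)]$ and $p=\mathbb E_t\bar\Phi(m/\kappa)$. Since $\int_z^\infty s\phi(s)\,ds=\phi(z)$, we have $H_t=\psi\,xx^\top/w$. It follows that
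$$\mathbb E_t\,\mathrm{regret}(t)=vw\,\Delta p,\qquad v\operatorname{tr}(A_t^{-1}H_t)+\frac1v\,e_t^\top H_te_t=vw\,\psi\big(1+(m-\Delta)^2\big).$$

If $m\ge0$, use $z\bar\Phi(z)\le\phi(z)$ and $\bar\Phi(z)\le2\phi(z)$ for $z\ge0$. As $\kappa\ge1$, these give $mp\le\psi$ and $p\le2\psi$. Thus
$$\Delta p\le\psi(1+2|m-\Delta|)\le2\psi\big(1+(m-\Delta)^2\big).$$

If $m<0$, let $j=\max\{1,|m-\Delta|\}\le K$. Then $|m|\le j$ and $\Delta\le j$. Hence $\psi\ge j\phi(1)\mathbb P(\kappa\ge j)=\phi(1)/j$, and
$$\Delta p\le j\le\frac{\psi j^2}{\phi(1)}\le5\psi\big(1+(m-\Delta)^2\big).\qquad∎$$

**(c) Summation.** If $T<K^2L$, then $R(T)\le2T\le2K\sqrt{TL}$, and both claims hold. Otherwise Theorem 4.2 applies. On its event, $\sum_t\mathbb E_t\,\mathrm{regret}(t)$ is at most
$$\frac{80\,d\log(1+\sqrt T/d)}\gamma\quad\text{in part (a)},\qquad\frac{\sqrt d\,\big(200\log(1+\sqrt T/d)+14\big)}\gamma\quad\text{in part (b)}.$$
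Since $\mathrm{regret}(t)\in[0,2]$, the Azuma–Hoeffding inequality gives $R(T)\le\sum_t\mathbb E_t\,\mathrm{regret}(t)+\sqrt{2TL}$ with probability at least $1-\delta/2$. Substituting $\gamma$, with $k=1$ and $k=1+\log d$ respectively, completes the proof. ∎

## D Proof of Theorem 5.1

We prove both parts together, taking $n=1$ in part (b). Fix $\epsilon=10^{-3}$, and let $C\ge1/\epsilon$ be sufficiently large. Let $\omega=1+\mathbb E\max_{j\le n}\xi_j^2$ for independent standard normal $\xi_j$, so that $\omega=O(\log(2n))$. Set
$$s^2=\frac\epsilon d,\qquad\sigma^2=\frac{d^2}{\omega T},\qquad z=\Big(\frac\epsilon T\Big)^{1/n},\qquad\alpha=\frac{\sigma z}{s\sqrt{2\log(T/\epsilon)}}.$$
Then $\alpha^2\le d^3/(\epsilon T)\le1/4$. Draw $\mu\sim\mathcal N(0,s^2I_d)$. It suffices to bound $\mathbb E[R(T)I(\|\mu\|\le1)]$ from below.

**Step 1. The environment.** A vector $m_t$, computed from earlier rounds, is defined in (11) below. In part (a), let $\Pi_t$ be the orthogonal projection onto $m_t^\perp$. In part (b), let $\Pi_t=I_d$.

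In each round, draw fresh independent vectors $g_0,\dots,g_n\sim\mathcal N(0,I_d)$. The first $2n$ arms, called *decoys*, have contexts $\sigma\Pi_t(g_0\pm g_j)$ for $j=1,\dots,n$. In part (a), every remaining arm has the *hidden context* $\Pi_t(\sigma g_0+\alpha\mu)$. The baseline is
$$\nu(t)=-2\sigma g_0^\top\Pi_t\mu.$$
If $\sigma\|g_j\|>1/2$ for some $j\ge0$, we *truncate* the round by setting all contexts and the baseline to zero. Thus (3) holds whenever $\|\mu\|\le1$. In part (b), the contexts and baselines are i.i.d. given $\mu$.

Let $u_t$ be the unit vector along $\Pi_t\tilde\mu(t)$, or zero if that vector vanishes. Define
$$Q_t=\Pi_t-u_tu_t^\top,\qquad\zeta_{tj}=u_t^\top g_j,\qquad M_t=\max_{1\le j\le n}|\zeta_{tj}|,\qquad x_t=\sigma(M_t-\zeta_{t0})u_t.$$
The matrix $Q_t$ is an orthogonal projection. Finally, define recursively
$$\Lambda_t=\frac{I_d}{s^2}+\sum_{\tau<t}\frac{x_\tau x_\tau^\top}{\rho_\tau},\qquad m_t=\Lambda_t^{-1}\sum_{\tau<t}\frac{x_\tau r_\tau}{\rho_\tau},\qquad\rho_t=1+2\sigma^2\big(\|Q_tm_t\|^2+\operatorname{tr}(Q_t\Lambda_t^{-1})\big).\tag{11}$$

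**Step 2. Two auxiliary processes.** Let $\mathbb P_1$ describe the process with no truncation in which the highest-scoring decoy is always pulled. We build it from the same random variables as the true process.

The pulled context is $\sigma\Pi_t(g_0+g_*)$. Here the choice of $g_*$ among $\pm g_1,\dots,\pm g_n$ is determined by $\zeta_t=(\zeta_{t0},\dots,\zeta_{tn})$, and $u_t^\top g_*=M_t$. Therefore
$$b_t=\sigma(M_t+\zeta_{t0})u_t+\sigma Q_t(g_*+g_0),\qquad r_t=x_t^\top\mu+\sigma\mu^\top Q_t(g_*-g_0)+\eta_t.$$

Let the transcript $\mathcal T_t$ consist of the learner's random seed and $(\zeta_\tau,b_\tau,r_\tau)_{\tau\le t}$. Then $\mathcal T_{t-1}$ determines $\Pi_t$, $u_t$, $Q_t$ and the quantities in (11). Given $(\mu,\mathcal T_{t-1},\zeta_t)$, the vectors $Q_t(g_*+g_0)$ and $Q_t(g_*-g_0)$ are independent $\mathcal N(0,2Q_t)$. Hence the conditional law of $(\zeta_t,b_t)$ given $(\mu,\mathcal T_{t-1})$ does not involve $\mu$, and
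$$r_t\mid\mu,\mathcal T_{t-1},\zeta_t,b_t\ \sim\ \mathcal N\big(x_t^\top\mu,\ 1+2\sigma^2\|Q_t\mu\|^2\big).\tag{12}$$

Let $\mathbb P_0$ be the law of $(\mu,\mathcal T_T)$ obtained by replacing the variance in (12) by $\rho_t$, and write $\mathbb E^0$ for its expectation. This is a Gaussian linear model with known variances, so under $\mathbb P_0$,
$$\mu\mid\mathcal T_{t-1}\sim\mathcal N(m_t,\Lambda_t^{-1}),\qquad\Lambda_t^{-1}\preceq s^2I_d.$$
We have $\Lambda_t^{-1}\succeq s^2I_d-s^4\sum_{\tau<t}x_\tau x_\tau^\top$ and $\mathbb E^0\|x_\tau\|^2\le\sigma^2\omega$. Consequently,
$$\mathbb E^0\|m_t\|^2=ds^2-\mathbb E^0\operatorname{tr}\Lambda_t^{-1}\le s^4T\sigma^2\omega=\epsilon^2.\tag{13}$$

**Step 3. The auxiliary processes are close.** Two normal laws with equal means and variances $\rho,\rho'\ge1$ have Kullback–Leibler divergence at most $(\rho-\rho')^2/2$. Under $\mathbb P_0$, $\rho_t$ is the posterior mean of the variance in (12). Moreover,
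$$\operatorname{Var}^0\big(\|Q_t\mu\|^2\mid\mathcal T_{t-1}\big)\le2ds^4+4s^2\|m_t\|^2,$$
and the right side has expectation at most $6ds^4$. For the laws of $(\mu,\mathcal T_T)$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le12\,T\sigma^4ds^4\le\frac{12\epsilon^2d^3}T\le\epsilon^2.$$
By Pinsker's inequality, every event $E$ determined by $(\mu,\mathcal T_T)$ satisfies
$$|\mathbb P_0(E)-\mathbb P_1(E)|\le\epsilon.\tag{14}$$

**Step 4. The true process usually agrees with $\mathbb P_1$.** We bound the probabilities of three events under $\mathbb P_1$.

First, $\mathbb P_1(\|\mu\|>1)\le\epsilon$ by Markov's inequality.

Second, by a Chernoff bound, some round meets the truncation condition with probability at most
$$(n+1)T\,2^{d/2}\exp\big(-1/(16\sigma^2)\big).$$
This is at most $\epsilon$ for large $C$, because $\sigma^{-2}\ge T/d^2\ge\max\{Cd,\,C^{2/3}T^{1/3}\}$.

Third, in part (a), the hidden context outscores the decoys only if $\alpha u_t^\top\mu>\sigma M_t$. This requires $u_t\ne0$, together with either $M_t<z$ or $u_t^\top\mu>s\sqrt{2\log(T/\epsilon)}$. The first alternative has probability at most $z^n=\epsilon/T$. Since $u_t^\top m_t=0$, the variable $u_t^\top\mu$ is conditionally centered normal under $\mathbb P_0$, with variance at most $s^2$. So the second alternative also has $\mathbb P_0$-probability at most $\epsilon/T$. By a union bound and (14), the $\mathbb P_1$-probability that the hidden context ever outscores the decoys is at most $3\epsilon$.

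Thus, outside an event of probability at most $5\epsilon$, we have $\|\mu\|\le1$ and the true process coincides with the $\mathbb P_1$ process.

**Step 5. Most of $\mu$ remains unknown.** For a unit vector $w$ determined by $\mathcal T_{t-1}$, (13) and $d\ge1/\epsilon$ give
$$\mathbb E^0(w^\top\mu)^2\le s^2+\epsilon^2\le2\epsilon^2.\tag{15}$$
The difference $\|\mu\|^2-\|Q_t\mu\|^2$ is a sum of at most two such squares. It therefore exceeds $\epsilon/4$ with probability at most $16\epsilon$. By Chebyshev's inequality, $\mathbb P_0(\|\mu\|^2<\epsilon/2)\le8/d\le8\epsilon$. Hence
$$E_t=\{\|Q_t\mu\|^2\ge\epsilon/4\}\quad\text{satisfies}\quad\mathbb P_0(E_t)\ge1-24\epsilon.$$
We also record that, under $\mathbb P_1$,
$$g_*^\top\Pi_t\mu=M_tu_t^\top\mu+g_*^\top Q_t\mu,\qquad g_*^\top Q_t\mu\mid\mu,\mathcal T_{t-1},\zeta_t\ \sim\ \mathcal N(0,\|Q_t\mu\|^2).\tag{16}$$

**Step 6. Proof of part (a).** Under $\mathbb P_0$ and given $\mathcal T_{t-1}$, the vector $\Pi_t\mu$ is centered Gaussian. By symmetry and (14),
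$$\mathbb P_1\big(E_t\cap\{u_t^\top\mu\le0\}\big)\ge\tfrac12-13\epsilon.$$
By (16), $E_t$ and $g_*^\top\Pi_t\mu\le0$ hold together with probability at least $\frac14-7\epsilon$. The hidden context then beats the pulled one by
$$\alpha\|\Pi_t\mu\|^2-\sigma g_*^\top\Pi_t\mu\ge\alpha\epsilon/4.$$
After removing the event of Step 4, the probability is still at least $1/10$ in every round. Regret is nonnegative, so
$$\mathbb E\big[R(T)I(\|\mu\|\le1)\big]\ge\frac{T\alpha\epsilon}{40}\ge c\,\frac{d^{3/2}\,T^{1/2-1/n}}{\sqrt{\log T\,\log(2n)}}.$$

**Step 7. Proof of part (b).** Now $n=1$, so $M_t^2$ has conditional mean at most $1$ given $(\mu,\mathcal T_{t-1})$. By (15), $\mathbb P_0(|M_tu_t^\top\mu|>\sqrt\epsilon/4)\le32\epsilon$. Thus $E_t$ and $|M_tu_t^\top\mu|\le\sqrt\epsilon/4$ hold together with $\mathbb P_1$-probability at least $1-57\epsilon$.

On this event, (16) shows that $g_*^\top Q_t\mu\le-\sqrt\epsilon/2$ with conditional probability at least $\bar\Phi(1)>0.15$. The unpulled arm then beats the pulled one by $-2\sigma g_*^\top\mu\ge\sigma\sqrt\epsilon/2$. After removing the event of Step 4, the probability is at least $0.15(1-57\epsilon)-5\epsilon>1/10$. Therefore
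$$\mathbb E\big[R(T)I(\|\mu\|\le1)\big]\ge\frac{T\sigma\sqrt\epsilon}{20}\ge c\,d\sqrt T.\qquad∎$$
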